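\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\En}{\mathcal E}
\newcommand{\Ent}{\mathcal H}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ED}{\mathrm{ED}}
\newcommand{\sD}{\sqrt\Delta}
\newcommand{\dd}{\mathfrak d}
\newcommand{\sA}{\mathsf A}
\newcommand{\sa}{\mathsf a}
\newcommand{\sd}{\mathsf s}
\newcommand{\bx}{\mathbf x}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Mean-Field Price Formation on Trees:\\ Market Clearing and Stability Uniformly in the Time Step}
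\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fujii proved that agents with exponential-type utilities have a unique mean-field market-clearing equilibrium on a binomial tree. He also showed that the mean-square excess demand of $N_p$ agents is $O(1/N_p)$, with a constant depending on the tree. We remove this dependence under diffusive scaling. Liabilities, endowments, belief biases and order flow must be bounded, but may be of any size and depend on the paths of prices and unhedgeable factors. For measurable data, the estimate holds uniformly in the time step after integration over time. If the factors have independent increments and the data are Lipschitz in the path, it holds at every date. In that case the equilibrium is also uniformly stable, and the \emph{exactly} clearing equilibrium of $N_p$ fully informed price-takers is within relative entropy $C/N_p$ of the mean-field one. This order is optimal. If moreover the factors are scaled random walks and the data are fixed Lipschitz functionals, the price laws converge as the time step and $1/N_p$ vanish at arbitrary relative speeds. For merely bounded data, uniform stability fails: on an $N$-step tree, changing the liabilities by $e^{-cN}$ can change the price law by a fixed amount.
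\end{abstract}

\noindent{\bf Keywords:} mean-field game, market clearing, binomial tree, recursive utility, finite population, diffusion limit

\section{Introduction}

Mean-field games, introduced by Lasry \& Lions~\cite{LL} and Huang, Malham\'e \& Caines~\cite{HMC}, describe a large population through one agent's problem and a consistency condition. When that condition is market clearing, one obtains a model of price formation. Examples are Gomes \& Sa\'ude~\cite{GS} for electricity and Fujii \& Takahashi~\cite{FT} for securities.

For exponential utility of wealth, continuous-time models lead to coupled quadratic backward stochastic differential equations (BSDEs). With finitely many agents, these were solved by Kardaras, Xing \& \v Zitkovi\'c~\cite{KXZ} under smallness conditions and by Xing \& \v Zitkovi\'c~\cite{XZ} for Markovian data. Fujii \& Sekine~\cite{FS} derived the mean-field equation and solved it for small liabilities; see also Sekine~\cite{Se}. Horst, Schmidek \& Zhang~\cite{HSZ} obtained convergence of finite-agent equilibria under a smallness condition, at a logarithmic rate. Zhang~\cite{Zh} treats large data without common noise. For a different quadratic system, arising in a two-player game, Wang~\cite{Wa} proves existence and generic uniqueness.

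Fujii~\cite{Fu} avoids these equations by placing the stock on the tree of Cox, Ross \& Rubinstein~\cite{CRR} and solving for its transition probabilities. His main result (Theorem~2.2 of \cite{Fu}, extended in Theorems~3.2, 4.1 and 5.2 there) gives a unique mean-field equilibrium for all bounded data, together with the estimate
\begin{equation}\label{eq:source}
\E\Bigl|\frac1{N_p}\sum_{i=1}^{N_p}\phi^i_n-L_n\Bigr|^2\le\frac{\mathcal C_n}{N_p}.
\end{equation}
Here $\phi^i_n$ is the position of agent $i$ and $L_n$ is the supply per capita. Relative performance concerns are added in \cite{Fu2}. Equilibria of finitely many agents on lattices were studied earlier by Fukasawa, Sato \& Sekine~\cite{FSS}.

The result of \cite{Fu} concerns one fixed tree. The constant $\mathcal C_n$ is built by backward induction, with no control in terms of the number $N$ of steps. Also, \eqref{eq:source} measures the imbalance at the mean-field prices. It does not say how far prices must move to remove that imbalance. Both questions are delicate: difference equations with quadratic growth may explode as the step shrinks \cite{CS}, and we show that the equilibrium recursion can amplify errors exponentially in $N$.

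In this work we strengthen the theorem so that its constants do not depend on $N$. We retain recursive utility, path dependence, several populations and biased beliefs. We assume diffusive scaling and bounded data, with no smallness condition.
\begin{itemize}
\item \emph{Market clearing.} For measurable data, one can take $\sum_n\Delta\,\mathcal C_n\le C$, where $\Delta$ is the time step (Theorem~\ref{th:bdd}). For Lipschitz data and factors with independent increments, one can take $\mathcal C_n\le C$, and the equilibrium law is a Lipschitz function of the data (Theorem~\ref{th:main}).
\item \emph{Exact clearing.} Under the latter assumptions, the exactly clearing equilibrium of $N_p$ fully informed price-takers converges to the mean-field one at the optimal rate $1/N_p$ in relative entropy, uniformly in $N$ (Theorem~\ref{th:finite}).
\item \emph{Refining the tree.} For random-walk factors and fixed uniformly continuous data, the mean-field price laws converge. For Lipschitz data we identify the limit, and the limits in $N$ and $N_p$ can be taken jointly (Theorem~\ref{th:limit}).
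\item \emph{Instability.} For merely bounded liabilities, the sensitivity of the equilibrium can grow exponentially in $N$, already with two types of agents (Theorem~\ref{th:unstable}).
\end{itemize}

The main step bounds the accumulated conditional variances of the effective liability over a time window by its variance at the end of the window. Applied on widely separated time scales, this shows that regularity cannot be lost at any date. Several ingredients have continuous-time precedents. Bounding each agent from above and the population average from below follows \cite{KXZ}. Exponential Lyapunov functions and Widman's hole-filling device~\cite{Wi} are used for Markovian systems in \cite{XZ}. Stability on windows with small BMO norm follows the approach of \cite{Te,JZ}. Our passage to the limit is a Donsker-type result in the spirit of \cite{BDM}, proved with an a posteriori estimate of the kind used in \cite{BS}.

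Section~\ref{sec:model} describes the model and treats bounded data. Section~\ref{sec:cont} contains the results for continuous data. Section~\ref{sec:unstable} presents the instability, and Section~\ref{sec:end} concludes. The proofs are in Appendix~\ref{app}.

\section{Equilibrium with bounded financial items}\label{sec:model}

\subsection{The setup and notation}

Fix a horizon $T$ and an interest rate $r\ge0$. Put $\Delta=T/N$, $t_n=n\Delta$ and $\beta=e^{r\Delta}$. There are $d$ stocks, with
\[
S^j_{n+1}=S^j_n(\beta+R^j_{n+1}),\qquad R_{n+1}=\sD\,\sigma\xi_{n+1},
\]
where $\sigma$ is an invertible matrix. Under a reference measure $\Q$, the $\xi_n$ are i.i.d., take $d+1$ values, and have mean zero and identity covariance, as in He~\cite{He}. The binomial tree is the case $d=1$. Every function of $\xi_n$ is affine. Hence every law with the same support has density $e^{\lambda\cdot\xi-h(\lambda)}$ for a unique $\lambda\in\mathbb R^d$, where
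\[
h(\lambda):=\log\E\, e^{\lambda\cdot\xi_1}.
\]
Expectations without a superscript are taken under $\Q$.

There is a common factor process $Y$. Each agent has a type $\varrho$ and an idiosyncratic factor process $Z$. The type records initial wealth, preferences and a population label. These variables take values in standard Borel spaces, and $\xi$, $Y$ and $(\varrho,Z)$ are independent under $\Q$.

Let $\F^0_n$ be generated by $(\xi,Y)$ up to date $n$. Let $\F_n$ be generated by $\F^0_n$, $\varrho$ and $Z$ up to date $n$. We write $\E_n$ and $\Var_n$ for the conditional mean and variance given $\F_n$. The operator $\E^1$ integrates out $(\varrho,Z)$, and it commutes with $\E_n$. We fix transition kernels, so that adapted variables are functions of the type and the history, that is, of the \emph{node}. The norm $\|\cdot\|$ is the supremum over nodes.

A \emph{price law} is a measure $\PP$ of the form
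\[
\frac{d\PP}{d\Q}=\prod_{n<N}\exp\bigl(\lambda_n\cdot\xi_{n+1}-h(\lambda_n)\bigr),\qquad \lambda_n\ \ \F^0_n\text{-measurable}.
\]
An agent believes that the parameter is $\lambda_n+\sD\,b_n$, where the bias $b_n$ is $\F_n$-measurable. For $d=1$, the odds bias of \cite{Fu} is $\varpi_n=\exp(\sD\,b_n(\xi^+-\xi^-))$, where $\xi^\pm$ are the two values of $\xi$. We write $\E^b_n$ for the agent's subjective conditional expectation, and $\Ent(\PP|\PP')=\E^{\PP}\log(d\PP/d\PP')$ for relative entropy.

\subsection{The individual optimization problem}

The agent takes $\PP$ as given and chooses adapted cash positions $\phi_n\in\mathbb R^d$ and spending rates $c_n\in\mathbb R$. Wealth evolves by
\[
x_{n+1}=\beta(x_n-\Delta c_n)+\phi_n\cdot R_{n+1}+\Delta g_{n+1},
\]
where $g$ is an adapted endowment rate. Given an $\F_N$-measurable liability $F$, the agent maximizes $U_0$, where $U_N=x_N-F$. The type determines which of the following recursions applies:
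\begin{align*}
\text{(T)}\qquad& e^{-\gamma U_n}=\E^b_ne^{-\gamma U_{n+1}},\qquad c_n=0,\\
\text{(R)}\qquad& e^{-\zeta U_n}=\Delta e^{-\zeta c_n}+\delta\bigl(\E^b_ne^{-\gamma U_{n+1}}\bigr)^{\psi/\gamma}.
\end{align*}
These are the terminal and recursive utilities of \cite{Fu}. The positive coefficients $\gamma,\zeta,\psi,\delta$ depend on the type. We write $\zeta/\psi=1+\chi\Delta$, with $\chi=0$ in case (T). The supply per capita $L_n$ is $\F^0_n$-measurable. We call $(F,g,b,L)$ the \emph{data}.

\begin{assumption}\label{as:bdd}
For some $K\ge1$, each of
\[
r,\ |\xi_n|,\ |\sigma|,\ |\sigma^{-1}|,\ \gamma,\ 1/\gamma,\ |\chi|,\ |F|,\ |g_n|,\ |b_n|,\ |L_n|
\]
is at most $K$. Moreover, $\beta+R^j_n\ge1/K$ and $1+\chi\Delta\ge1/K$.
\end{assumption}

Each model of \cite{Fu} satisfies this for some $K$. By \emph{diffusive scaling} we mean that $K$ stays fixed as $N$ grows. Returns and biases are then of order $\sD$ per step, while endowments and $\zeta/\psi-1$ are of order $\Delta$.

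Set $\eta_N=1$ and $\eta_n=\beta\eta_{n+1}/(1+\Delta k_n)$, where $k_n=0$ in case (T) and $k_n=\chi+\beta\eta_{n+1}$ in case (R). Define the risk tolerance, the weighted population average and the normalized supply by
\[
\tau_n=\frac1{\gamma\eta_{n+1}},\qquad \av{V}_n=\frac{\E^1[\tau_nV]}{\E^1\tau_n},\qquad \ell_n=\frac{\sigma^\top L_n}{\E^1\tau_n},
\]
with $\tau_N:=\tau_{N-1}$. For a bounded $\F_{n+1}$-measurable $V$, let
\[
\sA_n(V)=\log\E[e^V|\F_n,\xi_{n+1}],\qquad \sa_n(V)=\E_n[\sA_n(V)\xi_{n+1}].
\]
Thus $\sA_n(V)=\E_n\sA_n(V)+\sa_n(V)\cdot\xi_{n+1}$.

Given $\lambda$, define the normalized effective liability $W$ by $W_N=\gamma F$ and
\begin{equation}\label{eq:W}
\begin{gathered}
\widetilde W_{n+1}=W_{n+1}-\Delta g_{n+1}/\tau_n,\qquad A_n=\sA_n(\widetilde W_{n+1}),\qquad a_n=\sa_n(\widetilde W_{n+1}),\\
(1+\Delta k_n)W_n=\E_nA_n-h(\lambda_n+\sD\,b_n).
\end{gathered}
\end{equation}
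On each tree we consider only price laws with bounded $\lambda$. This is automatic when $Y$ takes finitely many values, as in \cite{Fu}.

\subsection{Mean-field equilibrium}

\begin{definition}
A price law is a mean-field equilibrium if the optimal positions satisfy $\E^1\phi_n=L_n$ for every $n<N$.
\end{definition}

For $d=1$, the next proposition is Fujii's result in different coordinates.

\begin{proposition}\label{pr:eq}
Under Assumption~\ref{as:bdd}, the optimal position is
\begin{equation}\label{eq:phi}
\phi_n=\tau_n\Delta^{-1/2}(\sigma^\top)^{-1}\bigl(\lambda_n+\sD\,b_n+a_n\bigr).
\end{equation}
There is a unique mean-field equilibrium. It is obtained by solving \eqref{eq:W} backward together with
\begin{equation}\label{eq:lam}
\lambda_n=\sD\bigl(\ell_n-\av{b_n}_n\bigr)-\av{a_n}_n.
\end{equation}
\end{proposition}
\begin{proof} See Appendix~\ref{A:eq}. \end{proof}

From now on $\PP$ is this equilibrium. Take independent copies $(\varrho^i,Z^i)$ of $(\varrho,Z)$, with positions $\phi^i$. The excess demand per capita is
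\[
\ED_n=\frac1{N_p}\sum_{i=1}^{N_p}\phi^i_n-L_n.
\]

\begin{theorem}\label{th:bdd}
Under Assumption~\ref{as:bdd}, there is a constant $C=C(K,T)$ such that, for all $N$ and $N_p$,
\[
\max_n\|W_n\|+\Ent(\PP|\Q)+\Ent(\Q|\PP)\le C,\qquad \sum_{n<N}\Delta\,\E^{\PP}|\ED_n|^2\le\frac C{N_p}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{A:bdd}. \end{proof}

\begin{remark}\label{rm:span}
Suppose that all agents have utility (T), with $\gamma=1$ and $g=b=L=0$. If $W_{n+1}$ depends on the last step only through $\xi_{n+1}$, then $A_n=W_{n+1}$, and
\begin{equation}\label{eq:span}
e^{-\E^1W_n}=\E_ne^{-\E^1W_{n+1}},\qquad e^{\lambda_n\cdot\xi_{n+1}-h(\lambda_n)}=e^{\E^1W_n-\E^1W_{n+1}}.
\end{equation}
In particular, if $F$ depends only on $\varrho$ and $\xi$, then $d\PP/d\Q$ is proportional to $e^{-\E^1F}$.

For example, let $d=1$, let $\varrho=\pm1$ with equal probability, and let $F=\varrho\xi_1$. Then $\lambda=0$ and $a_0=\varrho$, so $\E^\PP|\ED_0|^2$ is of order $1/(\Delta N_p)$. Thus the time integral in Theorem~\ref{th:bdd} cannot be replaced by a maximum.
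\end{remark}

\section{Equilibrium with continuous path-dependent financial items}\label{sec:cont}

\subsection{The setup and notation}

Let $X=(\log S,Y,Z)$, and give its histories $\bx$ the supremum norm. Let $\rho$ be a continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes only at $0$.

\begin{assumption}\label{as:cont}
{\rm(i)} $Y$ and $Z$ take values in Euclidean spaces, start at zero and have independent increments. The process $Z$ is independent of $\varrho$, and $\E|Y_{n+1}-Y_n|^2+\E|Z_{n+1}-Z_n|^2\le K\Delta$.

\noindent{\rm(ii)} $F$, $g_n$ and $b_n$ are functions of $\varrho$ and the history of $X$, and $L_n$ is a function of the history of $(\log S,Y)$. These functions are defined and bounded by $K$ on all histories, attainable or not. For each $\varrho$, their values at $\bx$ and $\bx'$ differ by at most $\rho(\|\bx-\bx'\|)$.
\end{assumption}

We call $\rho(x)=Kx$ the \emph{Lipschitz case}. It includes bounded Lipschitz functions of running maxima and time averages of $X$. Nonzero initial values and type-dependent scales of the factors can be put into the data.

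\subsection{Mean-field equilibrium}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:bdd} and \ref{as:cont} hold. There is a constant $C=C(K,T,\rho)$, independent of $N$ and $N_p$, with the following properties.

\noindent{\rm(i)} For $n<m$, at every node,
\[
\E_n\sum_{j=n}^{m-1}\bigl(|\lambda_j|^2+\Delta|\phi_j|^2\bigr)\le C\bigl(\rho(\sqrt{t_m-t_n})^2+t_m-t_n\bigr).
\]
{\rm(ii)} In the Lipschitz case, for every $n<N$,
\[
\|\lambda_n\|\le C\sD,\qquad\|\phi_n\|\le C,\qquad\E^\PP|\ED_n|^2\le\frac C{N_p}.
\]
{\rm(iii)} Replace the data by other data that satisfy the same assumptions and lie within distance $\dd$ in the supremum norm. Then the new equilibrium $\PP'$ satisfies $\Ent(\PP|\PP')\le C\dd^2$ and $\|\PP-\PP'\|_{\rm TV}\le C\dd$.
\end{theorem}
\begin{proof} See Appendix~\ref{A:main}. \end{proof}

\subsection{Exact clearing with finitely many agents}

Now consider a market of just $N_p$ price-taking agents. Every agent observes all the $(\varrho^i,Z^i)$, and the transition probabilities may depend on them. An \emph{exact equilibrium} is such a price law whose optimal positions satisfy $N_p^{-1}\sum_i\phi^{i,N_p}_n=L_n$ a.s.\ for every $n$. We compare it with $\PP$ on the $\sigma$-field generated by all common and idiosyncratic variables.

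\begin{theorem}\label{th:finite}
Let Assumptions~\ref{as:bdd} and \ref{as:cont} hold in the Lipschitz case. For every $N$ and $N_p$ there is a unique exact equilibrium $\PP^{N_p}$, and
\[
\Ent(\PP|\PP^{N_p})+\frac1{N_p}\sum_{i=1}^{N_p}\sum_{n<N}\Delta\,\E^\PP|\phi^{i,N_p}_n-\phi^i_n|^2\le\frac{C(K,T)}{N_p}.
\]
The order $1/N_p$ of the entropy cannot be improved.
\end{theorem}
\begin{proof} See Appendix~\ref{A:finite}. \end{proof}

\subsection{The diffusion limit}

We now let $N\to\infty$. Let $X^N$ be the piecewise linear interpolation of $X$.

\begin{assumption}\label{as:lim}
Assumptions~\ref{as:bdd} and \ref{as:cont} hold with $K$ and $\rho$ independent of $N$. In addition:

\noindent{\rm(i)} The dimensions, $r$, $S_0$, the law of $\varrho$, the functions $\gamma,\chi$ and the assignment of (T) or (R) do not depend on $N$. The matrices $\sigma$ converge to a limit, again denoted by $\sigma$.

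\noindent{\rm(ii)} The increments of $Y/\sD$ and of $Z/\sD$ are i.i.d., centered and bounded by $K$, with identity covariance.

\noindent{\rm(iii)} $F=F(\varrho,X^N)$ and $(g_n,b_n,L_n)=(g,b,L)(t_n,\varrho,X^N_{\cdot\wedge t_n})$ for fixed functionals on continuous paths. They are bounded by $K$ and have modulus $\rho$ in $(t,\bx)$. The functional $L$ does not depend on $(\varrho,Z)$.
\end{assumption}

The law of $\xi$ may vary with $N$, so the Cox--Ross--Rubinstein trees are included.

Let $B=(B^S,B^Y,B^Z)$ be a $\Q$-Brownian motion independent of $\varrho$. Put $dS^j_t/S^j_t=r\,dt+(\sigma\,dB^S_t)^j$, and evaluate the data along $X=(\log S,B^Y,B^Z)$. Let $\eta$ solve $\dot\eta=(k-r)\eta$ with $\eta_T=1$, where $k=0$ in case (T) and $k=\chi+\eta$ in case (R). Define $\tau_t=1/(\gamma\eta_t)$, and then $\av\cdot_t$ and $\ell_t$ as before. In the filtration generated by $\varrho$ and $B$, consider
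\begin{equation}\label{eq:bsde}
\begin{split}
w_t&=\gamma F+\int_t^T\Bigl(\frac{|z_s|^2-|z^S_s|^2-|\theta_s+b_s|^2}2-k_sw_s-\frac{g_s}{\tau_s}\Bigr)ds-\int_t^Tz_s\cdot dB_s,\\
\theta_t&=\ell_t-\av{b_t+z^S_t}_t,
\end{split}
\end{equation}
where $z^S$ is the component of $z$ multiplying $dB^S$.

\begin{theorem}\label{th:limit}
Let Assumption~\ref{as:lim} hold.

\noindent{\rm(i)} The mean-field equilibrium laws of the interpolated process $(\log S,Y)$ converge weakly as $N\to\infty$.

\noindent{\rm(ii)} In the Lipschitz case, the limit is the law of $(\log S,B^Y)$ under the density
\[
\exp\Bigl(\int_0^T\theta_t\cdot dB^S_t-\frac12\int_0^T|\theta_t|^2dt\Bigr),
\]
where $\theta$ comes from the unique solution of \eqref{eq:bsde} with $w$ and $z$ bounded. The laws under the exact equilibria $\PP^{N_p}$ converge to the same limit whenever both $N\to\infty$ and $N_p\to\infty$.
\end{theorem}
\begin{proof} See Appendix~\ref{A:limit}. \end{proof}

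\subsection{Some implications}

In the Lipschitz case, every equilibrium transition probability is within $C\sD$ of its risk-neutral value. The required excess return per unit time therefore stays bounded as the tree is refined, even at extreme nodes. By Theorem~\ref{th:finite}, the population size needed for a given accuracy does not grow with the trading frequency.

The bound on the positions is not a consequence of hedging alone. An agent's effective liability contains all future risk premia, and these depend quadratically on the other agents' hedging demands. Theorem~\ref{th:main} shows that this feedback stays under control for Lipschitz data of any size.

Equation \eqref{eq:bsde} is a counterpart of the equation in \cite{FS}. The two differ because the data here are functionals of the price itself, as in \cite{Fu}, and not of the Brownian motion under the objective measure.

\section{Instability without continuity}\label{sec:unstable}

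Under Assumption~\ref{as:bdd} alone, iterating the one-step case of Lemma~\ref{lm:window} shows that the sensitivity of $\lambda$ to the data is at most $e^{CN}$. Exponential growth does occur.

Take $d=1$ and $\xi_n=\pm1$. Fix $r$ and $\sigma>0$, and let $N$ be large enough that $\beta-\sigma\sD\ge1/2$. Let $Y$ be a symmetric walk with steps $\pm\sD$. There are two equally likely types, both with utility (T) and $\gamma=1$. There is no idiosyncratic noise, and $g=b=L=0$.

\begin{theorem}\label{th:unstable}
There are absolute constants $K_0,c_0,\delta_0>0$ with the following property. Let $1\le M\le N$. To each function $\Gamma$ of $(\xi_1,\dots,\xi_{N-M})$ with $|\Gamma|\le\delta_0$, one can assign a liability $F^\Gamma$ such that
\[
\|F^\Gamma\|\le K_0,\qquad\|F^\Gamma-F^0\|\le K_0e^{-c_0M},
\]
and whose equilibrium has $\Q$-density $e^{-\Gamma}/\E e^{-\Gamma}$ on $\F^0_{N-M}$.
\end{theorem}
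\begin{proof} See Appendix~\ref{A:unstable}. \end{proof}

With $M=N-1$ and $\Gamma=\delta_0\xi_1$, an exponentially small change in the liabilities moves the first transition probability by a fixed amount.

Next take $M=\lfloor N^{1/3}\rfloor$ and $\Gamma=\delta_0\tanh(\log S_{N-M})$. The last $M$ steps change $\log S$ by $o(1)$. Hence the law of $S_N$ tends to a lognormal law for $F^0$, and to a nontrivial tilt of that law for $F^\Gamma$. Yet $\|F^\Gamma-F^0\|\to0$.

\section{Concluding remarks and future research directions}\label{sec:end}

Under diffusive scaling, with bounded Lipschitz data and factors with independent increments, the clearing estimate of \cite{Fu} holds with one constant for all trees. It also extends to the distance between exact and mean-field equilibria. For merely bounded data the time-integrated estimate survives, while the estimate at each date and uniform stability can both fail.

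Some questions remain. Our constant in Theorem~\ref{th:main} comes from a continuation argument and is not explicit. We give no rate in $N$ in Theorem~\ref{th:limit}. Liabilities that become unbounded as $N\to\infty$, including those in the numerical examples of \cite{Fu}, are covered only after a bounded Lipschitz truncation. Finally, the proofs use the exponential form of the utilities throughout.

\appendix
\section{Proofs of Main Results}\label{app}

The positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. Unless stated otherwise, they depend only on $K$ and $T$, and on $\rho$ when Assumption~\ref{as:cont} is used.

In case (R) we have $1/\eta_n=(1+\chi\Delta)/(\beta\eta_{n+1})+\Delta$. In case (T) we have $\eta_n=\beta^{N-n}$. Hence
\begin{equation}\label{eq:coef}
c\le\tau_n\le C,\qquad|\tau_{n+1}-\tau_n|\le C\Delta,\qquad|k_n|\le C,\qquad1+\Delta k_n\ge1/K.
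\end{equation}
The function $h$ is strictly convex and vanishes at $0$ together with its gradient. Its gradient and Hessian are bounded. Since $h\ge0$, this gives $|\nabla h|^2\le Ch$. Therefore
\begin{equation}\label{eq:h}
\begin{gathered}
0\le h(x)\le C(|x|\wedge|x|^2),\qquad|h(x+y)-h(x)-h(y)|\le C|x||y|,\\
h(x+y)\le2h(x)+C|y|^2.
\end{gathered}
\end{equation}

Write $\sd_n(V)=(\Var_nV)^{1/2}$. For $U,V$ bounded by a constant, we have
\begin{gather}
c\Var V\le\log\E e^V-\E V\le C\Var V,\label{eq:F1}\\
\E_n|\sA_n(U+V)-\sA_n(U)-\sA_n(V)|\le C\sd_n(U)\sd_n(V),\label{eq:F2}\\
0\le\E_n\sA_n(V)-\E_nV\le C\sd_n(V)^2,\qquad|\sa_n(V)|\le C\sd_n(V).\label{eq:F3}
\end{gather}
Here $c$ and $C$ also depend on that bound, and \eqref{eq:F1} holds for any conditional law. Indeed, the second derivatives of $(s,t)\mapsto\log\E e^{sU+tV}$ are covariances under tilted laws. For $s,t\in[0,1]$ the tilting densities are bounded above and away from zero. Integration gives \eqref{eq:F1} and, with Cauchy--Schwarz, \eqref{eq:F2}. Applying \eqref{eq:F1} given $(\F_n,\xi_{n+1})$ yields \eqref{eq:F3}. By \eqref{eq:F1}, we also have $h(x)\ge c|x|^2$ on bounded sets.

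\subsection{Proof of Proposition~\ref{pr:eq}}\label{A:eq}

We show by backward induction that the optimal utility at date $n$ is $\eta_nx_n-W_n/\gamma$, up to an additive term depending only on $n$ and the type. This is clear for $n=N$. Given the claim at date $n+1$, the position must minimize
\[
\E^b_ne^{\widetilde W_{n+1}-\phi\cdot R_{n+1}/\tau_n}
=\exp\Bigl((1+\Delta k_n)W_n+h\bigl(\lambda_n+\sD b_n+a_n-\sD\,\sigma^\top\phi/\tau_n\bigr)\Bigr).
\]
The unique minimizer is \eqref{eq:phi}.

Put $y=\beta\eta_{n+1}x_n-(1+\Delta k_n)W_n/\gamma$, plus the additive term from date $n+1$. In case (T) we get $U_n=y$. In case (R), the substitution $c_n=y/(1+\Delta k_n)+c'$ gives
\[
e^{-\zeta U_n}=e^{-\zeta y/(1+\Delta k_n)}\bigl(\Delta e^{-\zeta c'}+\delta e^{\psi\beta\eta_{n+1}\Delta c'}\bigr).
\]
The last factor has a unique minimizer $c'$, and its minimum depends only on $n$ and the type. This completes the induction.

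By \eqref{eq:phi}, clearing at date $n$ is equivalent to \eqref{eq:lam}. The right-hand side of \eqref{eq:lam} involves only $\lambda_{n+1},\dots,\lambda_{N-1}$. Existence and uniqueness follow. \qed

\subsection{Proof of Theorem~\ref{th:bdd}}\label{A:bdd}

\begin{lemma}\label{lm:sup}
We have $\|W_n\|+\|a_n\|+\|\lambda_n\|\le C$. Moreover, $\bar W_n:=\av{W_n}_n$ satisfies
\begin{equation}\label{eq:mean}
-\bar W_n\le\tfrac12\log\E_ne^{-2\bar W_{n+1}}+C\Delta.
\end{equation}
\end{lemma}
\begin{proof}
Put $\epsilon_n=\Delta(1+\|W_{n+1}\|)$. By \eqref{eq:coef} and \eqref{eq:h}, each of $A_n,a_n,\lambda_n,W_n$ is bounded by $C(1+\|W_{n+1}\|)$. Thus
\begin{equation}\label{eq:approx}
W_n=\E_nA_n-h(\lambda_n+\sD b_n)+O(\epsilon_n),\qquad A_n=\sA_n(W_{n+1})+O(\Delta).
\end{equation}
We derive three one-sided estimates.

First, $h\ge0$ gives $\sup W_n\le\sup W_{n+1}+C\epsilon_n$.

Second, $\lambda_n+\sD b_n=-\av{a_n}_n+y$, where $y$ is $\F_n$-measurable and $|y|\le C\sD$. By Cauchy--Schwarz,
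\[
h(\lambda_n+\sD b_n)-\av{\E_nA_n}_n=\log\E_ne^{-\av{A_n}_n+y\cdot\xi_{n+1}}\le\tfrac12\log\E_ne^{-2\av{A_n}_n}+C\Delta.
\]
Jensen's inequality and \eqref{eq:coef} give $\av{A_n}_n\ge\E[\bar W_{n+1}|\F_n,\xi_{n+1}]-C\epsilon_n$. Applying Jensen's inequality again and averaging \eqref{eq:approx}, we obtain \eqref{eq:mean} with $\epsilon_n$ in place of $\Delta$.

Third, use primes for a second agent with the same common history, but with any type and any idiosyncratic history. Let $q_n=\sup(W_n-\frac12W'_n)$, the supremum being over all such pairs. Continue the two idiosyncratic histories independently. Concavity of the square root gives $\sA_n(W_{n+1})\le q_{n+1}+\frac12\sA_n(W'_{n+1})$. By \eqref{eq:h},
\[
\tfrac12h(\lambda_n+\sD b_n')\le h(\lambda_n+\sD b_n)+C\Delta.
\]
Hence $q_n\le q_{n+1}+C\epsilon_n$.

Let $s_n=\max\{1,\sup W_n,\sup(-\bar W_n),q_n\}$. Averaging $W'_n\ge2W_n-2q_n$ over the unprimed agent gives $W'_n\ge-4s_n$. So $\|W_n\|\le4s_n$, and the three estimates give $s_n\le(1+C\Delta)s_{n+1}$. Thus $s_n\le C$ and $\epsilon_n\le C\Delta$.
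\end{proof}

Define the energy
\[
e_j=\Var_jW_{j+1}+|a_j|^2+|\lambda_j|^2+\Delta,\qquad\En(n,m)=\E_n\sum_{j=n}^{m-1}e_j.
\]

\begin{lemma}\label{lm:energy}
For $n\le m$,
\[
c\Var_nW_m\le\En(n,m)\le C\bigl(\Var_nW_m+\E^1\Var_nW_m+t_m-t_n\bigr).
\]
In particular, $\En(n,N)\le C$.
\end{lemma}
\begin{proof}
Let $G_j=h(a_j)+h(\lambda_j+\sD b_j)\ge0$. Lemma~\ref{lm:sup} gives $|a_j|^2+|\lambda_j|^2\le C(G_j+\Delta)$. Since $\log\E_je^{A_j}=\E_jA_j+h(a_j)$, we have
\begin{equation}\label{eq:id}
W_j=\log\E_je^{W_{j+1}}-G_j+O(\Delta).
\end{equation}
By \eqref{eq:F1}, $|W_j-\E_jW_{j+1}|\le Ce_j$. Consequently
\[
\E_j(W_{j+1}-W_n)^2-(W_j-W_n)^2\le Ce_j\qquad(j\ge n).
\]
Summing proves the first inequality.

For the second, put
\[
y=\E_nW_m,\qquad D=W_n-y,\qquad V=\Var_nW_m,\qquad s=t_m-t_n.
\]
All sums below run over $n\le j<m$. By \eqref{eq:id}, $\E_je^{W_{j+1}-y}\ge e^{W_j-y}+cG_j-C\Delta$. Sum this, and use $e^D\ge1+D$ and $\E_ne^{W_m-y}\le1+CV$. We get
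\begin{equation}\label{eq:G}
c\,\E_n\sum G_j\le-D+C(V+s).
\end{equation}
Also, \eqref{eq:id} and \eqref{eq:F1} give
\begin{equation}\label{eq:v}
c\,\E_n\sum\Var_jW_{j+1}\le D+\E_n\sum G_j+Cs.
\end{equation}
By \eqref{eq:G}, $D\le C(V+s)$. It therefore suffices to prove $-D\le C(\E^1V+s)$.

Iterate \eqref{eq:mean}, and use $\bar W_m=\av{W_m}_n+O(s)$ and \eqref{eq:F1}. This gives
\[
-\av D_n\le\tfrac12\log\E_ne^{-2\av{W_m-y}_n}+Cs\le C\,\E_n\av{W_m-y}_n^2+Cs\le C(\E^1V+s).
\]
Apply $\av\cdot_n$ to \eqref{eq:G}. Since $\lambda$ is common to all agents, we obtain $\E_n\sum|\lambda_j|^2\le C(\E^1V+s)$. Finally, \eqref{eq:approx} and Jensen's inequality give $W_j\ge\E_jW_{j+1}-C(|\lambda_j|^2+\Delta)$. Summing yields $-D\le C(\E^1V+s)$.
\end{proof}

The next lemma is a discrete form of the invariance of BMO under a change of measure~\cite{Ka}.

\begin{lemma}\label{lm:transfer}
Let $y_j\ge0$ be $\F^0_j$-measurable. If $\E_n\sum_{j\ge n}y_j\le\alpha$ at every node, then $\E^\PP\sum_jy_j\le C\alpha$.
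\end{lemma}
\begin{proof}
We may assume $\alpha>0$. Let $\Q_n,\PP_n$ be the conditional laws at a node, and let $E=\{\sum_{j\ge n}y_j\le2\alpha\}$. Then $\Q_n(E)\ge1/2$. By Lemma~\ref{lm:energy}, $\Ent(\Q_n|\PP_n)=\E_n\sum_{j\ge n}h(\lambda_j)\le C$. The entropy inequality
\[
\Q_n(E)\log\frac1{\PP_n(E)}\le\Ent(\Q_n|\PP_n)+\log2
\]
now gives $\PP_n(E)\ge c$.

Let $M=\max_n\|\E^\PP_n\sum_{j\ge n}y_j\|$, which is finite because $y_j\le\alpha$. Stop when the partial sum first exceeds $2\alpha$. This gives $M\le3\alpha+(1-c)M$.
\end{proof}

For two price laws, the bound on the Hessian of $h$ gives
\begin{equation}\label{eq:ent}
\Ent(\PP|\PP')=\E^\PP\sum_n\bigl(h(\lambda'_n)-h(\lambda_n)-\nabla h(\lambda_n)\cdot(\lambda'_n-\lambda_n)\bigr)\le C\,\E^\PP\sum_n|\lambda_n-\lambda'_n|^2.
\end{equation}
Lemmas~\ref{lm:energy} and \ref{lm:transfer} show that $\sum_n\E^1e_n$ has expectation at most $C$ under both $\Q$ and $\PP$. This bounds both entropies.

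Given the common noise, the $\phi^i_n$ are i.i.d.\ with mean $L_n$. Hence
\begin{equation}\label{eq:lln}
\E^\PP|\ED_n|^2\le N_p^{-1}\,\E^\PP\E^1|\phi_n|^2.
\end{equation}
Since $\Delta|\phi_n|^2\le Ce_n$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{th:main}}\label{A:main}

We first prove stability on windows of small energy. This does not use Assumption~\ref{as:cont}.

\begin{lemma}\label{lm:window}
Let $(W,a,\lambda)$ and $(W',a',\lambda')$ satisfy \eqref{eq:W} for the dates $n\le j<m$, with the same $k,\tau$ and with data $(g,b)$ and $(g',b')$ bounded by $K$. Assume that both obey the uniform bound of Lemma~\ref{lm:sup}, and that
\begin{equation}\label{eq:pair}
|g_{j+1}-g'_{j+1}|\le\dd,\quad|b_j-b'_j|\le\dd,\quad|\lambda_j-\lambda'_j|\le C\bigl(\E^1|a_j-a'_j|+\sD\,\dd\bigr).
\end{equation}
Put $D=W-W'$ and $u_j=\Var_jD_{j+1}$. There is $\epsilon_0=\epsilon_0(K,T)>0$ such that
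\[
\max_{n\le l\le m}\Bigl(\|D_l\|+\Bigl\|\E_l\sum_{j=l}^{m-1}u_j\Bigr\|^{1/2}\Bigr)\le C(\|D_m\|+\dd)
\]
in each of two cases: $m=n+1$; or $\|\En(l,m)\|,\|\En'(l,m)\|\le\epsilon_0$ for all $n\le l\le m$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:F2} and \eqref{eq:F3} with $U=\widetilde W'_{j+1}$ and $V=\widetilde W_{j+1}-U=D_{j+1}+O(\Delta\dd)$. Both $\sd_j(U)$ and $\sd_j(V)$ are at most $C(e_j+e'_j)^{1/2}$. We get
\begin{equation}\label{eq:da}
\begin{gathered}
|a_j-a'_j|\le C(\sqrt{u_j}+\Delta\dd),\\
|\E_j(A_j-A'_j-D_{j+1})|\le C(e_j+e'_j)^{1/2}\sqrt{u_j}+C\Delta\dd.
\end{gathered}
\end{equation}
Let $f_j=D_j-\E_jD_{j+1}$. Use \eqref{eq:W}, \eqref{eq:pair}, the bound $e_j\ge\Delta$, and $|h(x)-h(x')|\le C(|x|+|x'|)|x-x'|$. They give
\[
|f_j|\le C(e_j+e'_j)^{1/2}\bigl(u_j+\E^1u_j+\Delta\dd^2\bigr)^{1/2}+C\Delta\|D_{j+1}\|.
\]
This settles the case $m=n+1$, because $e_j,e_j'\le C$ and $u_j\le\|D_{j+1}\|^2$.

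In the second case, set
\[
\alpha=\max_l\Bigl\|\E_l\sum_{j=l}^{m-1}|f_j|\Bigr\|,\qquad v^2=\max_l\Bigl\|\E_l\sum_{j=l}^{m-1}u_j\Bigr\|,\qquad M=\max_l\|D_l\|.
\]
Expanding the square gives $\E_l(\sum_{j=l}^{m-1}|f_j|)^2\le2\alpha^2$. Moreover,
\[
D_m+\sum_{j=l}^{m-1}f_j=D_l+\sum_{j=l}^{m-1}(D_{j+1}-\E_jD_{j+1}).
\]
Taking the conditional mean and variance yields $M\le\|D_m\|+\alpha$ and $v\le\|D_m\|+\sqrt2\alpha$.

Since $t_m-t_n\le\epsilon_0$, Cauchy--Schwarz gives $\alpha\le C\sqrt{\epsilon_0}\,(v+\dd)+C\epsilon_0M$. For small $\epsilon_0$, these three inequalities imply the claim.
\end{proof}

Under Assumption~\ref{as:cont}, the recursion defines $W_n(\varrho,\bx)$ on all histories, with $\E_n$ integrating over future increments. The preceding proofs are pointwise, so they apply to this larger set of nodes. Let $\Lambda_n\in[0,\infty]$ be the least constant such that
\[
|W_n(\varrho,\bx)-W_n(\varrho,\bx')|\le\Lambda_n\,\rho(\|\bx-\bx'\|).
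\]
Then $\Lambda_N\le K$. We shall prove that $\Lambda_n\le C$.

\medskip\noindent\emph{Step 1: propagation over a window.} We claim that
\begin{equation}\label{eq:prop}
\Lambda_n\le C(\Lambda_m+1)\quad\text{if $m=n+1$ or }\max_{n\le l\le m}\|\En(l,m)\|\le\epsilon_0.
\end{equation}
Let $\mathbf p$ be a deterministic path that is constant from date $n$ on. Define primed quantities by evaluating the unprimed ones at $\bx+\mathbf p$. The shift leaves all increments after date $n$ unchanged. Hence the primed quantities satisfy \eqref{eq:W} for $j\ge n$, and their energies have the same suprema.

If $\mathbf p$ has no $Z$-component, the shift commutes with $\E^1$, and \eqref{eq:lam} gives \eqref{eq:pair} with $\dd=\rho(\|\mathbf p\|)$. If $\mathbf p$ has only a $Z$-component, then $\lambda'=\lambda$, and \eqref{eq:pair} holds again. In both cases $\|D_m\|\le\Lambda_m\dd$. Every shift is a sum of two shifts of these kinds, so Lemma~\ref{lm:window} proves \eqref{eq:prop}.

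\medskip\noindent\emph{Step 2: hole filling.} Let $n\le l\le m$. Construct $X'$ from $X$ by replacing the increments numbered $n+1,\dots,l$ with independent copies. Then $X-X'$ is a martingale that is constant after date $l$. Doob's inequality gives $\E\max_j|X_j-X'_j|^2\le C(t_l-t_n)$. By concavity, $\rho(x)\le\rho(y)(1+x/y)$ for $y>0$. Therefore
\begin{equation}\label{eq:resample}
\Var_n(\E_lW_m)\le\E_n|W_m(\varrho,X)-W_m(\varrho,X')|^2\le C\Lambda_m^2\,\rho(\sqrt{t_l-t_n})^2.
\end{equation}
The first inequality of Lemma~\ref{lm:energy} gives
\[
\Var_nW_m=\Var_n(\E_lW_m)+\E_n\Var_lW_m\le\Var_n(\E_lW_m)+C\bigl(\En(n,m)-\En(n,l)\bigr).
\]
Put $J=\En+\E^1\En$. The second inequality of that lemma now gives, for some $C_0>1$,
\[
J(n,m)\le C_0\bigl(J(n,m)-J(n,l)+\Lambda_m^2\,\rho(\sqrt{t_l-t_n})^2+t_m-t_n\bigr).
\]
With $\vartheta=1-1/C_0<1$, this becomes
\begin{equation}\label{eq:hole}
J(n,l)\le\vartheta J(n,m)+\Lambda_m^2\,\rho(\sqrt{t_l-t_n})^2+t_m-t_n.
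\end{equation}
Note that $\vartheta$ does not depend on $\Lambda_m$.

\medskip\noindent\emph{Step 3: continuation.} For real $t$, let $\Lambda(t)$ be the supremum of $\Lambda_m$ over all models with the given $(K,T,\rho)$, all $N$, and all $m$ with $t_m\ge t\wedge T$. This function is nonincreasing, and $\Lambda(T)\le K$.

We claim that if $t\in[0,T]$ and $\Lambda(t')<\infty$ for all $t'>t$, then $\Lambda(t-s)<\infty$ for some $s>0$. Applying the claim to $t=\inf\{t'\ge0:\Lambda(t')<\infty\}$ shows that $\Lambda(0)<\infty$.

To prove the claim, recall that $J\le C_1$ for a constant $C_1(K,T)$. Choose an integer $I$ with $\vartheta^IC_1\le\epsilon_0/2$. Put $\epsilon=(1-\vartheta)\epsilon_0/4$ and $s_0=\epsilon/3$. Successively choose $s_0>s_1>\dots>s_I=:s>0$ so that
\[
\Lambda(t+s_i)^2\,\rho(\sqrt{3s_{i+1}})^2\le\epsilon.
\]
These numbers do not depend on the model or on $N$.

Suppose first that $\Delta\le s$. Let $m_i$ be the first index with $t_{m_i}\ge(t+s_i)\wedge T$. If $n\le m_I$ and $t_n\ge t-s$, then $t_{m_i}-t_n\le3s_i$. Hence \eqref{eq:hole} gives
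\[
J(n,m_{i+1})\le\vartheta J(n,m_i)+2\epsilon\qquad(0\le i<I).
\]
It follows that $J(n,m_I)\le\epsilon_0$ for all such $n$, at all nodes. By \eqref{eq:prop}, $\Lambda_n\le C(\Lambda(t+s)+1)$. For $n>m_I$ we have $\Lambda_n\le\Lambda(t+s)$ by definition.

If instead $\Delta>s$, then $N<T/s$. The one-step case of \eqref{eq:prop} then bounds every $\Lambda_n$ in terms of $K,T,s$. This proves the claim.

\medskip\noindent\emph{Step 4: conclusion.} Take $l=m$ in \eqref{eq:resample} and apply Lemma~\ref{lm:energy}. We obtain
\begin{equation}\label{eq:slice}
\En(n,m)\le C\bigl(\rho(\sqrt{t_m-t_n})^2+t_m-t_n\bigr),
\end{equation}
which implies (i). In the Lipschitz case, the choice $m=n+1$ gives
\begin{equation}\label{eq:e}
e_n\le C\Delta.
\end{equation}
Together with \eqref{eq:phi} and \eqref{eq:lln}, this proves (ii).

For (iii), choose $s=s(K,T,\rho)>0$ such that the right-hand side of \eqref{eq:slice} is at most $\epsilon_0$ when $t_m-t_n\le s$. Divide the dates into at most $2T/s+1$ windows, each being a single step or having length at most $s$. Apply Lemma~\ref{lm:window} to the windows in backward order. This gives $\E_n\sum_{j\ge n}u_j\le C\dd^2$ at every node. By \eqref{eq:pair} and \eqref{eq:da},
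\[
\E_n\sum_{j\ge n}|\lambda_j-\lambda'_j|^2\le C\dd^2.
\]
Lemma~\ref{lm:transfer}, \eqref{eq:ent} and Pinsker's inequality finish the proof. \qed

\subsection{Proof of Theorem~\ref{th:finite}}\label{A:finite}

Condition on the types. The finite market is then a model of Section~\ref{sec:model} with the same $K$. Its type is an index drawn uniformly from $\{1,\dots,N_p\}$, its common factor is $(Y,Z^1,\dots,Z^{N_p})$, and it has no idiosyncratic factor. In Steps 1--3, $\E_n$, $\E^1$ and $\av\cdot_n$ refer to this model. In particular, $\E^1$ is the empirical average.

Proposition~\ref{pr:eq} gives the unique exact equilibrium, whose quantities we mark with primes. Lemma~\ref{lm:sup} gives $\|W'_n\|\le C$. We shall need no regularity of $W'$.

By \eqref{eq:phi}, the mean-field quantities $(W^i,\lambda)$ solve the recursion of this same model, with supply $L_n+\ED_n$. By \eqref{eq:e},
\begin{equation}\label{eq:reg}
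\sd_n(\widetilde W_{n+1})+|\lambda_n|\le C\sD,\qquad|\ED_n|\le C.
\end{equation}
Put $D=W'-W$ and $|V|_2=(\E^1|V|^2)^{1/2}$. Define
\[
v_n=|\sd_n(D_{n+1})|_2,\qquad m_n=(\E_n|D_{n+1}|_2^2)^{1/2}.
\]
Then $D_N=0$ and $v_n\le m_n\le C$.

\medskip\noindent\emph{Step 1: the recursion for the difference.} Fix $n$, and put
\[
A=\sA_n(D_{n+1}),\qquad a=\sa_n(D_{n+1}),\qquad D^\circ=\E_nA-h(-\av a_n).
\]
By \eqref{eq:F3}, $|a|_2\le Cv_n$ and $|D^\circ|_2\le Cm_n$. By \eqref{eq:F2} and \eqref{eq:reg},
\[
\E_n|A'_n-A_n-A|\le C\sD\,\sd_n(D_{n+1}).
\]
The same bound holds for $|a'_n-a_n-a|$. Therefore \eqref{eq:lam} gives
\begin{equation}\label{eq:dlam}
\lambda'_n-\lambda_n=-\av a_n+O\bigl(\sD(v_n+|\ED_n|)\bigr).
\end{equation}
By \eqref{eq:h} and \eqref{eq:reg},
\[
h(\lambda'_n+\sD b_n)-h(\lambda_n+\sD b_n)=h(-\av a_n)+O(\sD\,v_n+\Delta|\ED_n|).
\]
Subtracting the two versions of \eqref{eq:W}, we obtain
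\begin{equation}\label{eq:rem}
|D_n-D^\circ|_2\le C\bigl(\sD\,v_n+\Delta m_n+\Delta|\ED_n|\bigr).
\end{equation}

\medskip\noindent\emph{Step 2: a Lyapunov function.} Define
\[
\Phi_n(V)=\av{e^V}_n+e^{-\av V_n}-2=\av{e^V-1-V}_n+\bigl(e^{-\av V_n}-1+\av V_n\bigr).
\]
For $V,V'$ bounded by a constant, the second expression and \eqref{eq:coef} show that
\begin{equation}\label{eq:Phi}
\begin{gathered}
c|V|_2^2\le\Phi_n(V)\le C|V|_2^2,\qquad|\Phi_{n+1}(V)-\Phi_n(V)|\le C\Delta|V|_2^2,\\
|\Phi_n(V)-\Phi_n(V')|\le C(|V|_2+|V'|_2)|V-V'|_2.
\end{gathered}
\end{equation}

Let $\omega=\Var(D_{n+1}|\F_n,\xi_{n+1})$. First,
\[
\E_ne^{D_{n+1}}=e^{\E_nA+h(a)}\ge e^{D^\circ}+c|a|^2.
\]
Next, \eqref{eq:F1} gives $c\omega\le A-\E[D_{n+1}|\F_n,\xi_{n+1}]\le C\omega$. With Jensen's inequality, the lower bound yields
\[
e^{-\av{D^\circ}_n}=\E_ne^{-\av A_n}\le\E_ne^{-\av{D_{n+1}}_n}-c\,\E_n\av\omega_n.
\]
The upper bound yields
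\[
\Var_nD_{n+1}\le2\Var_nA+2\E_n(D_{n+1}-A)^2\le2|a|^2+C\,\E_n\omega.
\]
Combining the last three displays gives
\begin{equation}\label{eq:gain}
\Phi_n(D^\circ)+cv_n^2\le\E_n\Phi_n(D_{n+1}).
\end{equation}

\medskip\noindent\emph{Step 3: summation.} The one-step density of $\PP$ is $1+O(\sD)$ and is bounded away from zero. Subtracting $\Phi_n(\E_nD_{n+1})$ and using \eqref{eq:Phi}, we get
\[
|\E^\PP_n\Phi_n(D_{n+1})-\E_n\Phi_n(D_{n+1})|\le C\sD\,m_nv_n.
\]
We also have $m_n^2\le C\,\E^\PP_n\Phi_{n+1}(D_{n+1})$. By \eqref{eq:rem} and \eqref{eq:Phi},
\[
|\Phi_n(D_n)-\Phi_n(D^\circ)|\le C(m_n+\Delta|\ED_n|)\bigl(\sD\,v_n+\Delta m_n+\Delta|\ED_n|\bigr).
\]
Insert these bounds into \eqref{eq:gain} and use Young's inequality. This gives
\[
\Phi_n(D_n)+cv_n^2\le(1+C\Delta)\,\E^\PP_n\Phi_{n+1}(D_{n+1})+C\Delta|\ED_n|^2.
\]
Multiply by $(1+C\Delta)^n$, sum over $n$, and take expectations, including over the types. Since $D_N=0$, Theorem~\ref{th:main} yields
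\[
\E^\PP\sum_nv_n^2\le C\sum_n\Delta\,\E^\PP|\ED_n|^2\le C/N_p.
\]
By Step 1 and \eqref{eq:phi},
\[
|\lambda'_n-\lambda_n|^2+\Delta|\phi'_n-\phi_n|_2^2\le C(v_n^2+\Delta|\ED_n|^2).
\]
The stated estimate now follows from \eqref{eq:ent}.

\medskip\noindent\emph{Step 4: optimality.} In the setting of Remark~\ref{rm:span}, take $d=1$, $\varrho=\pm1$ with equal probability, and $F=\varrho f$ with $f=\tanh(\log S_N)$. Then $\PP=\Q$. Given the types, $d\PP^{N_p}/d\Q$ is proportional to $e^{-\bar\varrho f}$, where $\bar\varrho=N_p^{-1}\sum_i\varrho^i$. By \eqref{eq:F1},
\[
\Ent(\PP|\PP^{N_p})\ge c\,\E[\bar\varrho^2]\Var f=c\Var f/N_p.
\]
For fixed $S_0$ and $\sigma$, the variance of $f$ has a positive limit as $N\to\infty$. \qed

\subsection{Proof of Theorem~\ref{th:limit}}\label{A:limit}

Steps 1--4 treat the Lipschitz case.

\medskip\noindent\emph{Step 1: a Lipschitz equation.} For a square-integrable adapted process $V$, put
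\[
p_n[V]=\Delta^{-1/2}\sd_n(V_{n+1}),\qquad q_n[V]=\Delta^{-1/2}\E_n[V_{n+1}\xi_{n+1}].
\]
Then $|q_n|\le p_n$. By \eqref{eq:e}, $p_n[W]\le C_2$ for a constant $C_2$.

Choose $C_*>C_2+2K+\sup|\ell|$, where the supremum covers all trees and the limit model. Let $\Psi(x)=\frac12(|x|\wedge C_*)^2$, and define a driver and a residual by
\begin{align*}
\mathcal G_n[V]&=\Psi(p_n[V])-\Psi(q_n[V])-\Psi\bigl(\ell_n-\av{b_n+q_n[V]}_n+b_n\bigr)-k_nV_n-g_n/\tau_n,\\
\mathcal R_n[V]&=(V_n-\E_nV_{n+1})/\Delta-\mathcal G_n[V].
\end{align*}
The increments of $X$ are $O(\sD)$, and $\Lambda_{n+1}\le C$. Hence $W_{n+1}-\E_nW_{n+1}=O(\sD)$ and $g_{n+1}-g_n=O(\sD)$. Taylor expansion gives $h(x)=\frac12|x|^2+O(|x|^3)$, $a_n=\sD\,q_n[W]+O(\Delta)$, and
\[
\E_nA_n+h(a_n)=\log\E_ne^{\widetilde W_{n+1}}=\E_nW_{n+1}-\Delta g_n/\tau_n+\tfrac\Delta2p_n[W]^2+O(\Delta^{3/2}).
\]
The truncation is inactive for $W$. Thus \eqref{eq:W} and \eqref{eq:lam} give
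\begin{equation}\label{eq:cons}
\mathcal R_n[W]=O(\sD),\qquad\lambda_n=\sD\bigl(\ell_n-\av{b_n+q_n[W]}_n\bigr)+O(\Delta).
\end{equation}

Replace the driver of \eqref{eq:bsde} by
\[
\mathcal G_t[w,z]=\Psi(z_t)-\Psi(z^S_t)-\Psi(\theta_t+b_t)-k_tw_t-g_t/\tau_t.
\]
For each $t$, this is a Lipschitz map of $(w_t,z_t)$ in $L^2(\Q)$, uniformly in $t$. The standard contraction argument in an exponentially weighted $L^2$ norm (cf.~\cite{PP}) gives a unique square-integrable solution $(w,z)$ of the truncated equation.

\medskip\noindent\emph{Step 2: a residual estimate.} Let $D=W-V$, and write $D_n=\E_nD_{n+1}+\Delta f_n$. The Lipschitz property gives
\[
\E f_n^2\le C\,\E\bigl(D_n^2+p_n[D]^2+|\mathcal R_n[W]-\mathcal R_n[V]|^2\bigr).
\]
Also,
\[
\E D_{n+1}^2\ge\E D_n^2-2\Delta\E|D_nf_n|+\Delta\E p_n[D]^2.
\]
For large $N$, Young's inequality, the discrete Gronwall lemma and \eqref{eq:cons} give
\begin{equation}\label{eq:post}
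\Delta\sum_n\E p_n[W-V]^2\le C\Bigl(\E|W_N-V_N|^2+\Delta\sum_n\E|\mathcal R_n[V]|^2+\Delta\Bigr).
\end{equation}

\medskip\noindent\emph{Step 3: a test process.} Call a process \emph{simple} if it is constant on the intervals $[s_i,s_{i+1})$ of a finite deterministic partition, and its value there is a bounded function of $(\varrho,B_{\cdot\wedge s_i})$ that is Lipschitz in the path uniformly in $\varrho$. Simple processes are dense among square-integrable progressive processes.

Fix $\epsilon\in(0,1)$. Choose simple processes $\hat z$ and $\hat f$ within $\epsilon$ of $z$ and $\mathcal G[w,z]$ in $L^2(dt\otimes d\Q)$. Set
\[
\hat w_t=w_0-\int_0^t\hat f_s\,ds+\int_0^t\hat z_s\cdot dB_s.
\]
The stochastic integral is a finite sum. So $\hat w$ is a continuous functional of $B$ with linear growth.

Let $B^N$ interpolate the walk $(\sD\sum_{j\le n}\xi_j,Y_n,Z_n)$. Evaluate $\hat z_{t_n}$ and $\hat f_{t_n}$ at $(\varrho,B^N)$, obtaining adapted variables $\hat z_n$ and $\hat f_n$. Define
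\[
V_0=w_0,\qquad V_{n+1}=V_n-\Delta\hat f_n+\hat z_n\cdot(B^N_{t_{n+1}}-B^N_{t_n}).
\]
Then $p_n[V]=|\hat z_n|$ and $q_n[V]=\hat z^S_n$. Moreover, $V_n=\hat w_{t_n}(\varrho,B^N)+o(1)$ uniformly as $N\to\infty$.

We pass to the limit using three facts.
\begin{itemize}
\item $(B^N,X^N)\Rightarrow(B,X)$. This follows from Donsker's theorem for bounded triangular arrays, the expansion $\log(\beta+R^j)=r\Delta+R^j-\frac12(R^j)^2+O(\Delta^{3/2})$, and the law of large numbers. Also, $\sup_N\E\sup_t|B^N_t|^4<\infty$.
\item $\tau_n$ and $k_n$ converge uniformly to their continuous versions, because $1/\eta_n$ solves a consistent linear recursion.
\item In $\av{b_n+\hat z^S_n}_n$, replacing the law of the idiosyncratic walk by that of $B^Z$ causes a uniform $o(1)$ error. Indeed, the integrands are uniformly bounded and Lipschitz, and weak convergence implies convergence in the bounded Lipschitz metric.
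\end{itemize}
Up to errors vanishing in $L^2$, the residual $\mathcal R_n[V]$ is therefore a fixed functional of $(t_n,\varrho,B^N,X^N)$. On each partition interval, this functional is jointly continuous in time and path. Weak convergence and uniform integrability show that the bracket in \eqref{eq:post} converges to
\[
\E|w_T-\hat w_T|^2+\E\int_0^T|\hat f_t-\mathcal G_t[\hat w,\hat z]|^2dt\le C\epsilon^2.
\]
Thus, with $C$ independent of $\epsilon$,
\begin{equation}\label{eq:close}
\limsup_N\ \Delta\sum_n\E p_n[W-V]^2\le C\epsilon^2.
\end{equation}

Since $(|\hat z_n|-C_2)_+\le p_n[W-V]$, we get $\E\int_0^T(|\hat z_t|-C_2)_+^2dt\le C\epsilon^2$. Letting $\epsilon\to0$ shows that $|z|\le C_2$. The truncation is therefore inactive, and $(w,z)$ solves \eqref{eq:bsde}. The process $w$ is bounded, because it solves a linear equation with bounded coefficients and terminal value. Any two bounded solutions solve a common truncated equation, so they coincide.

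\medskip\noindent\emph{Step 4: the densities.} Choose a simple process $\hat\theta$, depending only on $(B^S,B^Y)$, within $\epsilon$ of $\theta$. By \eqref{eq:cons}, \eqref{eq:close} and the same passage to the limit,
\[
\limsup_N\sum_n\E|\lambda_n-\sD\,\hat\theta_n|^2\le C\epsilon^2.
\]
The log-density $\mathcal L^N=\sum_n(\lambda_n\cdot\xi_{n+1}-h(\lambda_n))$ is therefore within $C\epsilon+o(1)$, in $L^1$, of
\[
\sum_n\bigl(\sD\,\hat\theta_n\cdot\xi_{n+1}-\tfrac\Delta2|\hat\theta_n|^2\bigr).
\]
This sum converges in law, jointly with $X^N$, to $\int\hat\theta\cdot dB^S-\frac12\int|\hat\theta|^2dt$. Letting $\epsilon\to0$ gives
\[
(X^N,\mathcal L^N)\Rightarrow\Bigl(X,\int_0^T\theta\cdot dB^S-\frac12\int_0^T|\theta|^2dt\Bigr).
\]
Since $|\lambda_n|\le C\sD$, we have $\E e^{2\mathcal L^N}\le C$. The densities are thus uniformly integrable, and the laws converge as stated. Theorem~\ref{th:finite} gives $\|\PP-\PP^{N_p}\|_{\rm TV}\le CN_p^{-1/2}$ uniformly in $N$. This proves (ii).

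\medskip\noindent\emph{Step 5: general moduli.} Replace each scalar component $f$ of the data by its inf-convolution
\[
f^{(j)}(t,\varrho,\bx)=\inf_{t',\bx'}\bigl\{f(t',\varrho,\bx')+j(|t-t'|+\|\bx-\bx'\|)\bigr\}.
\]
This function is Lipschitz in $(t,\bx)$, and it is measurable in $\varrho$ by separability. It retains the bound $K$ and the modulus $\rho$ in the path, and it tends to $f$ uniformly as $j\to\infty$.

Apply Theorem~\ref{th:main}(iii), with $K$ and $\rho$ multiplied by $\sqrt d$ to allow for vector-valued data. It shows that the approximating equilibria tend to $\PP$ in total variation, uniformly in $N$. For each $j$, their laws of $(\log S,Y)$ converge as $N\to\infty$ by (ii). The original laws are therefore Cauchy in the bounded Lipschitz metric, which is complete. This proves (i). \qed

\subsection{Proof of Theorem~\ref{th:unstable}}\label{A:unstable}

Write $W=(W^1,W^2)$ for the two types, and put
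\[
\mu=\tfrac12(W^1+W^2),\qquad\alpha=\tfrac12(W^1-W^2).
\]
We use two kinds of step.
\begin{itemize}
\item In an \emph{$S$-step}, $W_{n+1}$ depends on the new increments only through $\xi_{n+1}$. By \eqref{eq:W} and \eqref{eq:span}, $e^{-\mu_n}=\E_ne^{-\mu_{n+1}}$ and $\alpha_n=\E_n\alpha_{n+1}$.
\item In a \emph{$Y$-step}, it depends on them only through the increment of $Y$. Then $a_n=\lambda_n=0$, and $e^{W^i_n}=\E_ne^{W^i_{n+1}}$ for $i=1,2$.
\end{itemize}

A \emph{block} is a finite decision tree made of such steps. Each leaf carries either a constant vector or the vector $(w,w)$, where $w$ is a real parameter. The recursion assigns to the root a value that is smooth in $w$. We construct a block with root value $(f(w),f(w))$, where $f(0)=0$ and $f'(0)>1$. Below, subscripts number the blocks, and derivatives are taken at $w=0$.

\medskip\noindent\emph{Block 1} is a $Y$-step leading to $(w,w)$ or to $(-y,y)$. Direct calculation gives
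\[
\mu_1(0)=\log\cosh(y/2),\qquad\mu_1'=\tfrac12,\qquad\alpha_1'=\tfrac12\tanh(y/2).
\]

\noindent\emph{Block 2} is an $S$-step leading to $(w,w)$ or to Block 1. Then
\[
\mu_2'=\frac{1+\frac12e^{-\mu_1(0)}}{1+e^{-\mu_1(0)}},\qquad\alpha_2'=\tfrac14\tanh(y/2).
\]
Their sum tends to $5/4$ as $y\to\infty$. Fix $y$ such that $\mu_2'+\alpha_2'>6/5$.

\medskip\noindent\emph{Block 3} consists of four $S$-steps. Fifteen of the sixteen outcomes lead to Block 2. The remaining one is a constant leaf with $\mu=\mu_2(0)$. Then
\[
\mu_3(0)=\mu_2(0),\qquad(\mu_3',\alpha_3')=\tfrac{15}{16}(\mu_2',\alpha_2'),\qquad\mu_3'+\alpha_3'>\tfrac98.
\]
By choosing the $\alpha$-coordinate of the constant leaf, we can give $\alpha_3(0)$ any value without changing these quantities.

\medskip\noindent\emph{Block 4} is a $Y$-step leading to Block 3 or to its copy with the types exchanged. Both components of its root value equal $f_4=\mu_3+\log\cosh\alpha_3$, and
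\[
f_4'=\mu_3'+\alpha_3'\tanh\alpha_3(0).
\]
For all large $\alpha_3(0)$, this derivative exceeds $10/9$. Meanwhile $f_4(0)$ increases continuously to infinity with $\alpha_3(0)$. We can therefore arrange that $f_4'>10/9$ and $e^{f_4(0)}=\frac9{10}2^j$ for some integer $j\ge1$.

\medskip\noindent\emph{Block 5} consists of $j$ successive $Y$-steps. One outcome leads to Block 4. All the others are constant leaves $(v,v)$, where $(1-2^{-j})e^v=1/10$. Its root value is $(f,f)$, with
\[
e^{f(w)}=2^{-j}e^{f_4(w)}+\tfrac1{10}.
\]
Thus $f(0)=0$ and $f'(0)=\frac9{10}f_4'>1$.

\medskip
Choose $\delta_0>0$ and $\kappa>1$ such that $f'\ge\kappa$ on $[-\delta_0,\delta_0]$. The inverse branch $f^{-1}$ maps this interval into itself and satisfies $|f^{-1}(x)|\le|x|/\kappa$.

Block 5 has depth $j+7$. Let $l=\lfloor M/(j+7)\rfloor$. Compose $l$ copies of Block 5, each time substituting a copy at every leaf $(w,w)$. For $l=0$, use the single leaf $(w,w)$. The resulting tree has depth at most $M$, and its root value is $(f^{\circ l}(w),f^{\circ l}(w))$.

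Start this tree at date $N-M$, with $w=(f^{-1})^{\circ l}(\Gamma)$. Let $F^\Gamma$ be the label of the leaf that is reached. Once a leaf is reached the liability is known, so $W$ stays constant until maturity. Hence $W_{N-M}=(\Gamma,\Gamma)$. All earlier steps are $S$-steps, and \eqref{eq:span} gives the density $e^{-\Gamma}/\E e^{-\Gamma}$ on $\F^0_{N-M}$.

The constant leaves belong to one fixed finite set, and $\|F^\Gamma-F^0\|\le\delta_0\kappa^{-l}$. Both stated bounds follow. \qed

\end{document}
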